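# Inference in nonlinear moving averages: A universal limit law at the boundary of invertibility

Claude

*Autonomous unpublished manuscript*

We consider the model $Y_t=H_\vartheta(\epsilon_t,\epsilon_{t-1})$, $\vartheta\in R^p$, where $H$ is smooth and has slopes bounded away from zero in both innovations. Either the innovations are bounded, or they are Gaussian and $H$ is a compactly supported perturbation of $x+y$. Suppose that the residual recursion has Lyapunov exponent zero, as it does at every $\vartheta$ if $H$ is symmetric. Under two non-degeneracy conditions we show that local asymptotic normality fails at every rate. Given a consistent starting value, $\vartheta$ can be located to within $\exp\{-\sigma(n/Z_n)^{1/2}\}$, where $\sigma$ is a constant of the model and the limit law of $Z_n$ has Laplace transform $(\cosh\sqrt{2s})^{-2p}$. A matching local minimax bound is obtained.

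*Keywords:* Brownian valleys; hidden Markov models; invertibility; local asymptotic normality; nonlinear moving average

## 1. Introduction and basic results

Bickel and Ritov (1996) proved local asymptotic normality (LAN) for hidden Markov models with finitely many states. They proposed extending the theory to nonlinear ARMA processes, written in their (1.22) as $Y_t=h(\epsilon_t,\epsilon_{t-1},\ldots,\vartheta)$. Their programme has been carried through for maximum likelihood (Bickel *et al.* 1998) and for compact state spaces with positive transition densities (Douc *et al.* 2004). These results do not cover even the simplest nonlinear moving average,

$$Y_t=H_\vartheta(\epsilon_t,\epsilon_{t-1}),\qquad 1\le t\le n, \tag{1.1}$$

although its hidden chain $(\epsilon_t,\epsilon_{t-1})$ forgets its starting point in two steps.

Models such as (1.1) can be fitted by matching moments (Robinson 1977) or finite-dimensional distributions (Alquier *et al.* 2026). Likelihood methods require the innovations to be recovered recursively. Their theory relies on invertibility, essentially a negative Lyapunov exponent for that recursion (Chan and Tong 2010), and on moment conditions for its derivatives (Straumann and Mikosch 2006; Wintenberger 2013). Ling *et al.* (2015) point out how restrictive the latter can be. Exponent zero is well understood in the linear model $Y_t=\epsilon_t+\vartheta\epsilon_{t-1}$, where it is the unit root and the rate of estimation is $n^{-1}$ (Davis and Dunsmuir 1996). We know of no corresponding result for nonlinear models. For these the question is not confined to exceptional parameter values: whenever $H_\vartheta$ is symmetric, the exponent is zero throughout the parameter space.

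We shall show that, under the assumptions below, the smallest attainable error is then exponentially small in $n^{1/2}$. The exponent is random. After scaling, its limit law depends only on the dimension of the parameter. This happens in smooth, 1-dependent models with Gaussian innovations.

The mechanism is related to the trapping of a random walk in a random environment. We borrow the potential and its valleys from Sinai (1982), and the decomposition of a path into slopes from Neveu and Pitman (1989). The same valleys govern the small eigenvalues of Sinai's walk (Bovier and Faggionato 2008).

The remainder of this section gives the assumptions and results. Section 2 states five lemmas and derives the results from them. The lemmas are proved in Section 3.

Let the $\epsilon_t$ be i.i.d. with known density $f$, and let $\Theta\subset R^p$ be open and convex. We write $\partial_1,\partial_2$ for the derivatives of $H_\vartheta(x,y)$ in $x$ and $y$, and $\nabla$ for its gradient in $\vartheta$.

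**Assumption 1.** *$H$ is twice continuously differentiable on $\Theta\times R^2$, with bounded first and second derivatives. Both $|\partial_1H|$ and $|\partial_2H|$ are bounded away from zero.*

**Assumption 2.** *One of the following holds.*

(B) *$f$ is Lipschitz on $[-1,1]$, positive on $J=(-1,1)$, and zero outside $[-1,1]$.*

(G) *$f$ is standard normal, $J=R$, and for some $K$ we have $H_\vartheta(x,y)=x+y$ whenever $\max(|x|,|y|)\ge K$.*

Put $a=-\partial_2H/\partial_1H$ and $g=-\nabla H/\partial_1H$. Let $a_t,g_t$ be their values at $(\epsilon_t,\epsilon_{t-1})$ and the true parameter, and define

$$\Pi_t=a_1\cdots a_t,\qquad U_t=\log|\Pi_t|,\qquad \lambda=\mathrm E\log|a_1|,\qquad \sigma^2=\lim n^{-1}\operatorname{var}U_n. \tag{1.2}$$

We call $U$ the *potential*. The number $\lambda$ is the Lyapunov exponent.

**Assumption 3.** *$\lambda(\vartheta_0)=0$ and $\sigma=\sigma(\vartheta_0)>0$.*

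**Assumption 4.** *There is no pair consisting of a vector $u\ne0$ and a function $w$ such that*

$$u^{\mathrm T}\nabla H_{\vartheta_0}(x,y)=w(x)\,\partial_1H_{\vartheta_0}(x,y)+w(y)\,\partial_2H_{\vartheta_0}(x,y),\qquad x,y\in J. \tag{1.3}$$

A *residual sequence* for $\vartheta$ is any solution $(e_t)$ of $H_\vartheta(e_t,e_{t-1})=Y_t$. Let $L_N=1$ in case (B) and $L_N=2(\log N)^{1/2}$ in case (G). We say that $\vartheta$ *fits* a stretch of $N$ consecutive observations if it has a residual sequence on that stretch whose $N+1$ entries all lie in $[-L_N,L_N]$.

Call $\vartheta$ *acceptable* if it fits $Y_1,\ldots,Y_n$ and, for each $5\le N\le n^{1/2}$, fits at least half of the independent stretches

$$(Y_{l(N+1)+1},\ldots,Y_{l(N+1)+N}),\qquad 0\le l<\lfloor n/(N+1)\rfloor. \tag{1.4}$$

In case (B) the second requirement follows from the first. Let $\mathcal A_n$ be the set of acceptable points. The innovations themselves violate the bound on a stretch with probability at most $(N+1)/N^2\le1/4$. Hoeffding's inequality therefore gives

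$$\inf_\vartheta P_\vartheta[\vartheta\in\mathcal A_n]\to1. \tag{1.5}$$

For a function $W$ on an interval of reals or integers, define the depth of its $p$th deepest valley by

$$D(W)=\max_{i_0\le m_1\le i_1\le\cdots\le m_p\le i_p}\ \min_{1\le k\le p}\big[\min\{W(i_{k-1}),W(i_k)\}-W(m_k)\big].$$

Put $D_n=D(U_0,\ldots,U_n)$. Finally, let $Z$ be the sum of $2p$ independent copies of the exit time of standard Brownian motion from $[-1,1]$. Then

$$\mathrm E\,e^{-sZ}=(\cosh\sqrt{2s})^{-2p}. \tag{1.6}$$

This law is continuous and has support $[0,\infty)$; see Biane *et al.* (2001). We write $P_0$ for $P_{\vartheta_0}$.

**Theorem 1.1.** *Under Assumptions 1–4 there is $\delta_0>0$ such that the radius*

$$R_n=\sup\{|\vartheta-\vartheta_0|:\vartheta\in\mathcal A_n,\ |\vartheta-\vartheta_0|\le\delta_0\}$$

*satisfies $\log R_n=-D_n+o_{P_0}(n^{1/2})$, and*

$$\frac{\sigma^2n}{(\log R_n)^2}\xrightarrow{\mathcal L_0}Z. \tag{1.7}$$

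Call estimates $\hat\vartheta_n$ *proper* at $\vartheta_0$ if they are consistent there and belong to $\mathcal A_n$ with $P_0$-probability tending to 1. By (1.5), any consistent estimate is made proper by moving it to an acceptable point whose distance from it is within $1/n$ of the least possible. In case (B) the likelihood vanishes off $\mathcal A_n$, so every consistent estimate with positive likelihood is proper. This includes consistent maximum likelihood estimates.

**Theorem 1.2.** *Suppose Assumptions 1–4 hold, and for $z>0$ put $r_n(z)=\exp\{-\sigma(n/z)^{1/2}\}$.*

(i) *If $\hat\vartheta_n$ is proper at $\vartheta_0$, then*
$$\liminf_n P_0[|\hat\vartheta_n-\vartheta_0|\le r_n(z)]\ge P[Z\le z].$$

(ii) *For any estimates $T_n$ and any $\kappa_n\to0$ with $\log\kappa_n=o(n^{1/2})$,*
$$\limsup_n\inf_{|\vartheta-\vartheta_0|\le\kappa_n}P_\vartheta[|T_n-\vartheta|\le r_n(z)]\le P[Z\le z].$$

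(iii) *Let $\vartheta$ be drawn from a prior with a Lebesgue density. Suppose that, almost surely, Assumptions 3 and 4 hold at $\vartheta$ and $\hat\vartheta_n$ is proper at $\vartheta$. Then*
$$\frac{\sigma^2(\vartheta)\,n}{(\log|\hat\vartheta_n-\vartheta|)^2}\xrightarrow{\mathcal L}Z. \tag{1.8}$$

Let $P^{(n)}_\vartheta$ be the law of the sample.

**Corollary 1.1.** *Suppose Assumptions 1–4 hold and $\vartheta_n\to\vartheta_0$. If $P^{(n)}_{\vartheta_0}$ is contiguous with respect to $P^{(n)}_{\vartheta_n}$, then their variational distance tends to zero. Hence LAN with non-zero information holds at no rate.*

In the following family the assumptions hold at every parameter value but one.

**Corollary 1.2.** *Let $b_1,\ldots,b_p$ be linearly independent, symmetric, compactly supported $C^2$ functions on $R^2$. Let the $\epsilon_t$ be standard normal and*

$$Y_t=\epsilon_t+\epsilon_{t-1}+\sum_{k=1}^p\vartheta_kb_k(\epsilon_t,\epsilon_{t-1}),$$

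*with $\Theta$ a sufficiently small ball about 0. Then Assumptions 1–4 hold at every $\vartheta_0\ne0$, and there are estimates which are proper at every point. They satisfy (1.8) under every prior with a density.*

### Discussion of assumptions

If $H$ is symmetric, then $a(x,y)a(y,x)=1$, and so $\lambda=0$. To interpret $\sigma$, take the Hoeffding decomposition $\log|a(x,y)|=\lambda+k_1(x)+k_2(y)+k_{12}(x,y)$. It gives $\sigma^2=\mathrm E(k_1+k_2)^2(\epsilon_1)+\mathrm Ek_{12}^2(\epsilon_1,\epsilon_0)$. Thus $\sigma=0$ exactly when

$$\log|a(x,y)|=\lambda+k(x)-k(y)\quad\text{on }J^2 \tag{1.9}$$

for some $k$. The linear unit root model is of this degenerate kind.

Equation (1.3) says that moving $\vartheta$ in direction $u$ amounts, to first order, to changing the law of the innovations. Such directions must be excluded. A parameter of a regular family of innovation laws cannot be estimated faster than $n^{-1/2}$, even from the innovations themselves.

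The alternatives in Assumption 2 are needed mainly in Lemma 3.2, where residual sequences at a large distance from the innovations are brought close to them. Case (G) shows that the phenomenon does not come from a boundary of the support.

### Extensions

We do not know whether (1.7) holds for Gaussian innovations and general $H$, or whether maximum likelihood is proper in case (G). Models of higher order, and models with an autoregressive part, are not treated. Nor do we address the computation of an acceptable point.

## 2. Proofs of the theorems

The true parameter is $\vartheta_0$ unless stated otherwise. The positive constants $c,C$ may change from line to line, and $n$ is large. The argument has four parts.

**I.** Let $e$ be a residual sequence for $\vartheta=\vartheta_0+\Delta$. Put $\delta=|\Delta|$ and $v_t=e_t-\epsilon_t$. The mean value theorem, applied to $H_\vartheta(e_t,e_{t-1})=H_{\vartheta_0}(\epsilon_t,\epsilon_{t-1})$, gives

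$$v_t=\tilde a_tv_{t-1}+\tilde g_t^{\mathrm T}\Delta,\qquad |\log(\tilde a_t/a_t)|+|\tilde g_t-g_t|\le C(|v_{t-1}|+\delta). \tag{2.1}$$

Here $\tilde a_t,\tilde g_t$ are values of $a,g$ at an intermediate point. Small errors are therefore amplified when $U$ rises and damped when it falls.

**II.** An error made at the bottom $m$ of a valley $[i,j]$ must be amplified on one side or the other. If the residuals are to remain bounded, $\Delta$ has to be almost orthogonal to

$$\Phi(i,m,j)=\sum_{t=i+1}^jg_t\,\Pi_m/\Pi_t. \tag{2.2}$$

Thus $p$ valleys determine $\vartheta$, provided that their vectors $\Phi$ are in general position.

**III.** The linearization fails once $v_t$ is of order one, and the amplification may then stop. We deal with this by finding times near the top of each slope at which *all* bounded residual sequences are close to $\epsilon$. We also choose the valleys according to the size of $\delta$, so that $v$ stays small between those times.

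**IV.** Conversely, $p-1$ deep valleys leave one direction free. We construct a flow in that direction which preserves the observations and almost preserves probability.

Put

$$\mu=n^{1/10},\qquad \rho=\exp(-\log^4n).$$

A *rise* of $U$ in an interval is a difference $U_t-U_s$ with $s\le t$ in that interval, and a *fall* is the negative of such a difference. A triple $i<m<j$ in $[0,n]$ is a *$d$-valley* if

- $m$ minimizes $U$ on $[i,j]$, and $\min(U_i,U_j)\ge U_m+d+\mu$;
- all rises in $[i,m]$ and all falls in $[m,j]$ are at most $d-\mu$.

Triples $(i_k,m_k,j_k)$ are *successive* if $j_k\le i_{k+1}$. Assumptions 1–4 are in force in all the lemmas.

**Lemma 2.1.** *$D_n/(\sigma n^{1/2})$ converges in law to $Z^{-1/2}$.*

**Lemma 2.2.** *Let $\eta>0$. With probability tending to 1, there are $p$ successive $d$-valleys for every $d$ with*

$$n^{1/8}\le d\le\max(n^{1/3},D_n-\eta n^{1/2}). \tag{2.3}$$

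**Lemma 2.3.** *With probability tending to 1, every $d$-valley with $d\ge n^{1/8}$ contains times $i\le i'<m<j'\le j$ with the following properties.*

(i) *$i'$ maximizes $U$ on $[i',m]$, $j'$ maximizes $U$ on $[m,j']$, and $\min(U_{i'},U_{j'})\ge U_m+d$.*

(ii) *$|v_{i'}|\le\rho$ and $|v_{j'}|\le\rho$ for every $\vartheta$ with $\delta\le\exp(-n^{1/8})$ and every residual sequence for $\vartheta$ bounded by $L_n$.*

**Lemma 2.4.** *The following event has probability tending to 1, uniformly for true parameters in a neighbourhood of $\vartheta_0$. Take any $q\le p$ successive triples such that $m_k$ minimizes $U$ on $[i_k,j_k]$ and $j_k-m_k\ge\log^3n$. Then the $p\times q$ matrix with columns $\Phi(i_k,m_k,j_k)$ has smallest singular value at least $\exp\{-(p+1)\log^3n\}$.*

In the next lemma the sample and $D_n$ are regarded as functions of $\omega=(\vartheta,\epsilon_0,\ldots,\epsilon_n)$.

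**Lemma 2.5.** *Let $\eta>0$ and $h=\eta n^{1/2}$. There is a collection of at most $n^C$ Borel sets $E\subset\Theta\times R^{n+1}$, each with an integer $d$ and the local flow $\Gamma_s$ of a $C^1$ vector field, such that:*

(i) *Uniformly for $\vartheta$ in a neighbourhood of $\vartheta_0$ not depending on $\eta$, the point $\omega$ belongs to some $E$ with $P_\vartheta$-probability tending to 1. On $E$ we have $d=\lceil D_n+h\rceil$.*

(ii) *For $0\le s\le e^{-d-2h}$, $\Gamma_s$ is defined on $E$ and preserves $Y_1,\ldots,Y_n$. It moves no coordinate by more than $e^{-h}$, and moves $\vartheta$ by at least $s/(2p)$.*

(iii) *For these $s$, its Jacobian on $E$ is at least $1/2$, and it multiplies $\prod_tf(\epsilon_t)$ by at least $1/2$.*

**Proof of Theorem 1.1.** We first show that, with probability tending to 1,

$$\text{no $\vartheta$ for which $d=\log(1/\delta)$ satisfies (2.3) fits }Y_1,\ldots,Y_n. \tag{a}$$

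Work on the events of Lemmas 2.2–2.4, and suppose that such a $\vartheta$ has a residual sequence bounded by $L_n$. Take one of the $p$ successive $d$-valleys, with its times $i',j'$. For $i'\le t\le m$,

$$|v_{i'}|e^{U_t-U_{i'}}+\delta\sum_{r=i'+1}^te^{U_t-U_r}\le\rho+ne^{-\mu}\le2\rho.$$

By Lemma 3.1 below, $|v_t|\le C\rho$ on $[i',m]$. The same argument backwards from $j'$ gives this bound on $[m,j']$.

Put $\tilde\Pi_t=\tilde a_1\cdots\tilde a_t$. Summing (2.1) gives

$$v_{j'}\frac{\tilde\Pi_m}{\tilde\Pi_{j'}}-v_{i'}\frac{\tilde\Pi_m}{\tilde\Pi_{i'}}=\sum_{t=i'+1}^{j'}\tilde g_t^{\mathrm T}\Delta\,\frac{\tilde\Pi_m}{\tilde\Pi_t}. \tag{b}$$

On $[i',j']$ we have $\tilde\Pi_m/\tilde\Pi_t=(1+O(n\rho))\Pi_m/\Pi_t$ and $|\Pi_m/\Pi_t|\le1$. The left-hand side of (b) is thus at most $4\rho e^{-d}=4\rho\delta$ in modulus. The right-hand side is $\Phi(i',m,j')^{\mathrm T}\Delta+O(n^2\rho\delta)$. Hence

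$$|\Phi(i',m,j')^{\mathrm T}\Delta|\le Cn^2\rho\,\delta$$

for each of the $p$ valleys. Since $U$ has bounded increments, $j'-m\ge cd\ge\log^3n$. This contradicts Lemma 2.4 and proves (a).

By (a), there is $N_1\ge5$ such that for $N\ge N_1$ the following has probability at least $3/4$: a given stretch of length $N$ is fitted by no $\vartheta$ with $N^{1/8}\le\log(1/\delta)\le N^{1/3}$. By Hoeffding's inequality, with probability tending to 1 this occurs on more than half of the stretches (1.4), for every $N_1\le N\le n^{1/2}$. The corresponding ranges of $\log(1/\delta)$ cover $[N_1^{1/8},n^{1/8}]$. Put $\delta_0=\exp(-N_1^{1/8})$. Using (a) once more for the whole sample, we get

$$P_0[\log R_n\le-D_n+\eta n^{1/2}]\to1. \tag{c}$$

For the reverse inequality, apply Lemma 2.5 with $s=e^{-d-2h}$. It produces a point $\vartheta$ with $s/(2p)\le|\vartheta-\vartheta_0|\le\delta_0$ which has a residual sequence within $e^{-h}$ of $\epsilon$. With probability tending to 1, no $|\epsilon_t|$ is within $n^{-3}$ of any $L_N$, $N\le n$. Then $\vartheta$ fits every stretch on which the innovations obey the bound, and so it is acceptable with probability tending to 1. Thus

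$$P_0[\log R_n\ge-D_n-4\eta n^{1/2}]\to1. \tag{d}$$

As $\eta$ is arbitrary, (c), (d) and Lemma 2.1 prove the theorem. □

**Proof of Theorem 1.2.** Part (i) follows from Theorem 1.1.

Now let $\vartheta$ be uniform on a ball about $\vartheta_0$ inside the neighbourhood of Lemma 2.5. The radius may be fixed, or may tend to zero with logarithm $o(n^{1/2})$. Let $Q$ be the law of $\omega$. The probability that $\vartheta$ is within $pe^{-h}$ of the boundary of the ball tends to zero, and we remove such points from each $E$. Put

$$S=E\cap\{|T_n-\vartheta|\le e^{-d-3h}\}.$$

Consider the sets $\Gamma_s(S)$, where $s$ runs over the multiples of $5pe^{-d-3h}$ in $[0,e^{-d-2h}]$. They are disjoint. Otherwise two points of $S$ would lie on one orbit, with the same value of $T_n$ and with parameters more than $2e^{-d-3h}$ apart. Each of these sets has probability at least $Q(S)/4$, so $Q(S)\le20pe^{-h}$. Summing over $E$, we obtain, for every $\eta>0$,

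$$Q[\log|T_n-\vartheta|\le-D_n-5\eta n^{1/2}]\to0. \tag{a}$$

For (ii), take the radius $\min(\kappa_n,1/n)$. The potentials computed from the same innovations at $\vartheta$ and at $\vartheta_0$ differ by $O(1)$ on $[0,n]$. Lemma 2.1 therefore holds under $Q$. By (a), the average of the probabilities in (ii) has upper limit at most $P[Z\le z]$, and so does their infimum.

For (iii), cover the set where Assumptions 3 and 4 hold by countably many fixed balls on which (a) is valid. By absolute continuity, (a) holds under the prior. Theorem 1.1 and dominated convergence then give $\log|\hat\vartheta_n-\vartheta|=-D_n+o_P(n^{1/2})$. Apply Lemma 2.1 conditionally on $\vartheta$. □

**Proof of Corollary 1.1.** Suppose that $|\vartheta_n-\vartheta_0|\ge\exp(-Mn^{1/2})$ along a subsequence. Along it, by Theorem 1.1,

$$\liminf P_0[\vartheta_n\notin\mathcal A_n]\ge P[Z<\sigma^2/M^2]>0.$$

By (1.5), this contradicts contiguity. Hence $n^{-1/2}\log|\vartheta_n-\vartheta_0|\to-\infty$.

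Let $e$ be the residual sequence for $\vartheta_n$ with $e_0=\epsilon_0$. Since $\max_t|U_t|=O_{P_0}(n^{1/2})$, Lemma 3.1 gives $\max_t|v_t|\le\exp(-n^{1/2})$ with probability tending to 1. The likelihood ratio of $(\epsilon_0,Y_1,\ldots,Y_n)$ is

$$\prod_{t=1}^n\frac{f(e_t)\,\partial_1H_{\vartheta_0}(\epsilon_t,\epsilon_{t-1})}{f(\epsilon_t)\,\partial_1H_{\vartheta_n}(e_t,e_{t-1})}.$$

It tends to 1 in $P_0$-probability, by Assumption 1 and (3.1) below. So the variational distance tends to zero, even when $\epsilon_0$ is observed. □

**Proof of Corollary 1.2.** Take the ball so small that Assumption 1 holds on a larger one. Assumption 2 is clear, and symmetry gives $\lambda=0$. Write $b=\sum\vartheta_kb_k$.

If (1.9) holds, taking $|y|>K$ shows that $k$ is constant. Then $\partial_1b=\partial_2b$, so $b$ is a function of $x+y$. Having compact support, it vanishes, and $\vartheta=0$. If (1.3) holds, taking $|y|>K$ gives $w(x)+w(y)=0$ for all $x$. Hence $w=0$, and $u=0$ by linear independence.

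It remains to find a consistent estimate. For a Borel set $B$ and all large $y_1,y_3$, the subdensity of $(Y_1,Y_3)$ on $\{Y_2\in B\}$ is

$$\mathrm E\big[f(y_1-\epsilon_1)f(y_3-\epsilon_2)\,1\{H_\vartheta(\epsilon_2,\epsilon_1)\in B\}\big].$$

This Gaussian convolution is real analytic in $(y_1,y_3)$. Its values for large arguments therefore determine the set $\{H_\vartheta\in B\}$ up to a null set. So the law of $(Y_1,Y_2,Y_3)$ determines $\vartheta$. That law is continuous in $\vartheta$, and the closure of $\Theta$ is compact. Minimizing the Prokhorov distance to the empirical law of consecutive triples thus gives a consistent estimate. □

## 3. Further lemmas and proofs

We use the invariance principle for bounded stationary 1-dependent sequences (Billingsley 1968, Theorem 20.1). It states here that $U_{\lfloor n\,\cdot\rfloor}/(\sigma n^{1/2})$ converges weakly to standard Brownian motion $W$ on $[0,1]$. We also use two standard properties of $W$: its local minima almost surely have distinct values, and it lies with positive probability in any uniform neighbourhood of a continuous path starting at 0.

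Read backwards, the observations follow the model $H_\vartheta(y,x)$. This model satisfies the same assumptions, and its potential is $U_{n-t}-U_n$. Every statement below thus has a time-reversed version.

With probability tending to 1, for all $0\le t\le n$,

$$\min\{f(\epsilon_t),1-|\epsilon_t|\}\ge n^{-2}\ \text{ in case (B)},\qquad |\epsilon_t|\le n\ \text{ in case (G)}. \tag{3.1}$$

On this event, changing each $\epsilon_t$ by at most $n^{-4}$ multiplies $\prod f(\epsilon_t)$ by $1+o(1)$.

**Lemma 3.1.** *Let $0\le s<s'\le n$ and*

$$\beta=\max_{s\le t\le s'}\Big\{|v_s|e^{U_t-U_s}+\delta\sum_{r=s+1}^te^{U_t-U_r}\Big\}.$$

*If $\beta\le n^{-2}$, then $|v_t|\le C\beta$ on $[s,s']$.*

**Proof of Lemma 3.1.** Note that $\delta\le\beta$, and put $C_1=2\max(1,\sup|g|)$. Suppose that $|v_r|\le C_1\beta$ for $s\le r<t$. By (2.1), a product of the $\tilde a_r$ over a subinterval of $(s,t]$ differs from that of the $a_r$ by a factor $\exp O(n\beta)\le2$. Solving (2.1) from time $s$ gives $|v_t|\le C_1\beta$. The lemma follows by induction. □

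For a path and a level $d>0$, define times $\tau_k=\tau_k(d)$ as follows. Put $\tau_0=0$. For odd $k$, $\tau_k$ is the first time that the path is at least $d$ below its maximum since $\tau_{k-1}$. For even $k$, it is the first time that the path is at least $d$ above its minimum since $\tau_{k-1}$. Then

$$D\ge d\quad\text{if and only if}\quad\tau_{2p}(d)\text{ lies in the time interval}. \tag{3.2}$$

Indeed, points showing that $D\ge d$ satisfy $\tau_{2k-1}\le m_k$ and $\tau_{2k}\le i_k$, by induction. Conversely, the successive extrema between the $\tau_k$, together with $\tau_{2p}$, are such points.

**Proof of Lemma 2.1.** The functional $D$ is Lipschitz in the uniform norm, so $D_n/(\sigma n^{1/2})$ converges in law to $D(W)$. By Lévy's theorem, $\max_{s\le t}W(s)-W(t)$ is distributed as $|W(t)|$, as a process. By the strong Markov property and symmetry, the differences $\tau_k(1)-\tau_{k-1}(1)$ are therefore independent copies of the exit time from $[-1,1]$. Scaling and (3.2) give $P[D(W)\ge d]=P[d^2Z\le1]$. □

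**Proof of Lemma 2.2.** We may ignore the requirement that $m$ minimize $U$. If the other requirements hold and a minimizer $m^*$ lies to the left of $m$, then any fall starting at $s\in[m^*,m]$ is at most $U_s-U_{m^*}\le d-\mu$. So $(i,m^*,j)$ is a $d$-valley. The case $m^*>m$ is symmetric. Now fix a small $\gamma>0$.

*Small depths.* Let $\xi$ be a power of 2 with $n^{1/8}/2\le\xi\le2\gamma\sigma n^{1/2}$. By the invariance principle, with probability at least $c$ a stretch of length $\xi^2$ contains a triple whose ends are at least $3\xi$ above its middle point, and whose rises on the left and falls on the right are at most $\xi/2$. Such a triple serves for all $d\in[\xi,2\xi]$.

There are $\lfloor n/(\xi^2+1)\rfloor$ independent stretches. So the probability that, for some $\xi$, fewer than $p$ of them contain such a triple is at most

$$\sum_\xi C\exp(-cn/\xi^2)\le C\exp(-c/\gamma^2). \tag{a}$$

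This deals with $n^{1/8}\le d\le2\gamma\sigma n^{1/2}$.

*Large depths.* By Skorokhod's representation, assume that the rescaled potential converges uniformly to $W$. Take points $i_k,m_k$ attaining $D(W)>0$, with $m_k$ the minimizer of $W$ on $[i_{k-1},i_k]$. This minimizer is unique.

Consider the times $s\in[i_{k-1},i_k]$ such that $W$ reaches $W(m_k)+\gamma$ somewhere between $s$ and $m_k$. They form a compact set not containing $m_k$. So there is $0<\zeta\le\gamma$ such that $W\ge W(m_k)+2\zeta$ on this set, for each $k$.

For $2\gamma\le z\le D(W)-\gamma$, let $i$ be the last time before $m_k$, and $j$ the first time after it, at which $W=W(m_k)+z+\zeta$. Both lie in $[i_{k-1},i_k]$. A rise in $[i,m_k]$ which ends below $W(m_k)+\gamma$ is at most $\gamma\le z-\zeta$. Any other rise starts at or above $W(m_k)+2\zeta$, and is also at most $z-\zeta$. Falls in $[m_k,j]$ are treated in the same way.

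The margin $\zeta$ does not depend on $z$, and $\mu=o(n^{1/2})$. For large $n$ we therefore have $p$ successive $d$-valleys for all $2\gamma\sigma n^{1/2}\le d\le D_n-2\gamma\sigma n^{1/2}$. Combine this with (a) and let $\gamma\to0$. □

For Lemma 2.3 we need a truncated form of the residual recursion. Put $L=L_n$. Let $I_t=[-1,1]$ in case (B), and $I_t=[\epsilon_t-2L,\epsilon_t+2L]$ in case (G). Define $F_t(y)$ by solving $H_{\vartheta_0}(x,y)=Y_t$ for $x$ and taking the point of $I_t$ nearest to the solution. The map $F_t$ is monotone, has Lipschitz constant at most $C$, and sends $\epsilon_{t-1}$ to $\epsilon_t$. An *orbit* is a sequence with $\bar e_0\in I_0$ and $\bar e_t=F_t(\bar e_{t-1})$. As in Propp and Wilson (1996), monotonicity lets us control all orbits through the two extreme ones.

**Lemma 3.2.** *There are $k=O(\log^{18}n)$ and an event $M$, determined by $\epsilon_0,\ldots,\epsilon_k$, such that $P(M)\ge n^{-o(1)}$ and, on $M$, every orbit satisfies $|\bar e_k-\epsilon_k|\le\rho^2$.*

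**Proof of Lemma 3.2.** Consider first one orbit, and write $v_t=\bar e_t-\epsilon_t$. Fix $\zeta>0$. We claim that, whatever the past,

$$|v|\le\zeta\text{ after a fixed number }O(L)\text{ of steps, with conditional probability at least }e^{-CL}. \tag{a}$$

In case (B), the side of $\epsilon_t$ on which $\bar e_t$ falls is determined by the past. It suffices that $\epsilon_t$ lie within $\zeta$ of the endpoint of $[-1,1]$ on that side.

In case (G), write $H_{\vartheta_0}=x+y+b(x,y)$. Since $\sigma>0$, $b$ is not identically zero. Call step $t$ *idle* if $|\epsilon_t|>K$ and $\epsilon_tv_{t-1}\le0$. Such a step has conditional probability at least $c$. It gives $v_t=-v_{t-1}$, and then $v_{t+1}=-v_t$ whatever the value of $\epsilon_{t+1}$. So after one or two idle steps we may choose the next innovation $y$ freely. Its accompanying difference $w$ has unchanged modulus and whichever sign we wish.

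Suppose that $\max b>0$, and take $w\ge\zeta$. Start at a maximum point of $b$ and translate repeatedly by $(-w,w)$. We leave $[-K,K]^2$ within $2K/\zeta+1$ moves. Hence some $(x,y)$ in that square satisfies

$$b(x,y)-b(x-w,y+w)\ge\frac{\max b}{2K/\zeta+1}.$$

Half of this bound holds on a neighbourhood of fixed size. If the next two innovations $y,x$ fall in that neighbourhood, the new difference $w'$ solves $H_{\vartheta_0}(x+w',y+w)=H_{\vartheta_0}(x,y)$, and so $-w+c\le w'\le0$. If $b\le0$, argue from a minimum point with $w\le-\zeta$.

Thus, as long as $|v|\ge\zeta$, at most four steps reduce $|v|$ by $c$ with conditional probability at least $c$. Initially $|v|\le2L$. Repeating $O(L)$ times, and filling the remaining time with idle steps, proves (a).

Starting at the time $s$ reached in (a), run successive stages $j=j_0,j_0+1,\ldots,j_1$ of lengths $4^j$. Require that in stage $j$ the potential end at least $2^j$ below its initial value and never exceed that value by more than $2^{j-1}$. The past affects only the first increment of a stage, which is bounded. So, if $j_0$ is a large constant, each stage succeeds with conditional probability at least $c$, by the invariance principle. If all succeed, then

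$$\sum_te^{U_t-U_s}\le1+\sum_{j\ge j_0}4^j\exp(2^{j_0}-2^{j-1})<\infty. \tag{b}$$

Truncation cannot increase $|v_t|$, so (2.1) gives $|v_t|\le|a_t|\exp(C|v_{t-1}|)\,|v_{t-1}|$. Choose $\zeta\le1/2$ small in terms of the constant in (b). Induction then gives $|v_t|\le2\zeta e^{U_t-U_s}$ throughout the stages.

Given a large $X$, take the least $j_1$ with $2^{j_1+1}\ge X+2^{j_0}$. We conclude that

$$|v|\le e^{-X}\text{ after a fixed number }O(L+X^2)\text{ of steps, with conditional probability at least }e^{-CL}X^{-C}. \tag{c}$$

Apply (c) with $X=\log^9n$ to the orbit from one endpoint of $I_0$. Then apply it with $X=2\log^4n$ to the orbit from the other endpoint. The second application takes $O(\log^8n)$ steps, during which the first difference grows by a factor of at most $\exp O(\log^8n)$. At the end both differences are at most $\rho^2$, and all other orbits lie between these two. Since $L=o(\log n)$, the probability is at least $n^{-o(1)}$. □

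**Proof of Lemma 2.3.** Extend the innovations to negative times. Call $s$ *marked* if $(\epsilon_{s-k-1},\ldots,\epsilon_{s-1})$ realizes $M$.

Assume that $|\epsilon_t|\le L$ for $0\le t\le n$, which has probability tending to 1. A residual sequence bounded by $L$ then has $e_t\in I_t$, so $|e_t-F_t(e_{t-1})|\le C\delta$. If $\delta\le\exp(-n^{1/8})$, then at any marked time $k+1\le s\le n$,

$$|v_s|\le C\rho^2+C^{k+1}\delta\le\rho. \tag{a}$$

It remains to find a marked time near the top of the left slope after which $U$ does not climb higher before $m$. Such times are stopping times when the path is explored backwards.

Let $c_0=\sup|\log|a||$. Fix $m\le n$ and an integer $1\le d'\le c_0n+1$. Let $s_1$ be the largest $s<m$ with $U_s\ge U_m+d'$. Let $s_{l+1}$ be the largest $s<s_l$ with $U_s\ge U_{s_l}+c_0(k+2)$. Each $s_l$ maximizes $U$ on $[s_l,m]$, and

$$s_{l+1}\le s_l-k-2,\qquad U_{s_l}\le U_m+d'+lc_0(k+3). \tag{b}$$

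The $s_l$ are stopping times for the backward filtration generated by $\epsilon_m,\epsilon_{m-1},\ldots$. Given the innovations down to $s_l$, that time is marked with probability $P(M)$. By (b), whether it is marked is known on reaching $s_{l+1}$.

Put $l_n=\lfloor(\mu-1)/(c_0(k+3))\rfloor$. The probability that $s_{l_n}$ exists and none of $s_1,\ldots,s_{l_n-1}$ is marked is at most

$$(1-P(M))^{l_n-1}\le\exp(-n^{1/20}).$$

We may therefore exclude this event for all $m$ and $d'$ simultaneously.

Given a $d$-valley, take $d'=\lceil d\rceil$. Since $U_i\ge U_m+d+\mu$, (b) shows that $s_{l_n}$ exists and is at least $i$. Let $i'$ be a marked time among the earlier $s_l$. It has the required properties by (a) and (b). The time $j'$ is found by time reversal. □

We turn to the vectors $\Phi$. For a unit vector $u$ and $(x_0,\ldots,x_6)\in J^7$, let $T_t$ be the affine map

$$T_tv=a(x_t,x_{t-1})v+u^{\mathrm T}g(x_t,x_{t-1}),$$

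and write $T_6\cdots T_1v=Av+B$.

**Lemma 3.3.** *For every $u$ there are $t\in\{3,4,5\}$ and a point of $J^7$ at which the Jacobian of $(A,B)$ with respect to $(x_1,x_t)$ is non-zero.*

**Proof of Lemma 3.3.** First,

$$a(x,y)a(y,z)\text{ is not independent of }y\text{ on }J^3. \tag{a}$$

Otherwise $U_{2k}$ would depend only on the even innovations, and $U_{2k+1}-U_1$ only on the odd ones. These two variables would be independent and have a bounded difference, which forces $\sigma=0$.

By (a), we can fix $(x_0,x_1,x_2)$ at which the slope of $T_2T_1$ has non-zero derivative in $x_1$. The derivative of $T_2T_1v$ in $x_1$ is affine and non-constant in $v$, so it vanishes at some $v=v^*$. Hold $v^*$ fixed and put $V_t=T_t\cdots T_1v^*$. For all $x_3,\ldots,x_6$ we have $\partial V_6/\partial x_1=0$ and $\partial A/\partial x_1\ne0$. As $V_6=Av^*+B$, the Jacobian in question equals $(\partial A/\partial x_1)(\partial V_6/\partial x_t)$.

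Suppose that the lemma fails. Then $V_6$ does not depend on $x_3,x_4,x_5$. The maps $T_{t+1},\ldots,T_6$ are invertible and involve no $x_s$ with $s<t$. Hence $V_t=w_t(x_t)$ for some functions $w_3,\ldots,w_6$, and

$$w_{t+1}(x)=a(x,y)w_t(y)+u^{\mathrm T}g(x,y),\qquad t=3,4,5. \tag{b}$$

The differences $\psi_t=w_{t+1}-w_t$ satisfy $\psi_4(y)=a(y,z)\psi_3(z)$ and $\psi_5(x)=a(x,y)a(y,z)\psi_3(z)$. By the first identity, $\psi_3$ vanishes either everywhere or nowhere. By the second identity and (a), it vanishes everywhere. Then (b) with $t=3$ is (1.3) with $w=-w_3$, contrary to Assumption 4. □

**Proof of Lemma 2.4.** The derivatives of $(A,B)$ are continuous in $(\vartheta,u,x_0,\ldots,x_6)$. By Lemma 3.3 and compactness of the unit sphere, we can assign to each $u$, measurably, one of finitely many boxes $\mathcal B(u)\subset J^7$ with the following property. For all $\vartheta$ near $\vartheta_0$, two of the inner coordinates of the box, the others being fixed, are mapped injectively to $(A,B)$ with Jacobian at least $c$ in modulus. Since $f$ and $A$ are bounded, for any numbers $S_-,S_+$ and $s>0$,

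$$P\big[(\epsilon_0,\ldots,\epsilon_6)\in\mathcal B(u),\ |AS_-+B+S_+|\le s\ \big|\ \epsilon_0,\epsilon_6\big]\le Cs. \tag{a}$$

Fix successive triples with $j_k-m_k\ge\log^3n$, without yet imposing any condition on $U$. Write $\Phi_k$ for their vectors. Let $u$ be a unit vector orthogonal to $\Phi_1,\ldots,\Phi_{k-1}$, chosen as a function of the innovations up to time $i_k$.

Consider the disjoint blocks $(\epsilon_r,\ldots,\epsilon_{r+6})$ with $r=m_k+7l$, $0\le l<\log^2n$. Except with probability $\exp(-c\log^2n)$, one of them falls in $\mathcal B(u)$. For each block,

$$u^{\mathrm T}\Phi_k=\frac{\Pi_{m_k}}{\Pi_{r+6}}(AS_-+B+S_+),$$

where

$$S_-=\sum_{t=i_k+1}^ru^{\mathrm T}g_t\frac{\Pi_r}{\Pi_t},\qquad S_+=\sum_{t=r+7}^{j_k}u^{\mathrm T}g_t\frac{\Pi_{r+6}}{\Pi_t}.$$

Neither sum involves the inner innovations of the block, and $|\Pi_{m_k}/\Pi_{r+6}|\ge\exp(-C\log^2n)$. Apply (a) with $s=\exp(-\log^2n)$, conditionally on all the other innovations, and sum over the blocks. Except with probability $C\exp(-c\log^2n)$,

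$$\operatorname{dist}\big(\Phi_k,\operatorname{span}(\Phi_1,\ldots,\Phi_{k-1})\big)\ge|u^{\mathrm T}\Phi_k|\ge\exp(-\log^3n). \tag{b}$$

There are $O(n^{3p})$ choices of triples, so (b) holds for all of them with probability tending to 1. The product of the distances in (b) is the product of the singular values. When each $m_k$ is a minimizer, $|\Phi_k|\le Cn$, so every singular value is at most $Cn$. The lemma follows. □

**Proof of Lemma 2.5.** Suppose that $\vartheta$ lies in a closed ball inside $\Theta$ and inside the neighbourhood of Lemma 2.4. Suppose also that the event of that lemma and (3.1) hold.

Put $d=\lceil D_n+h\rceil$. By (3.2), $\tau_{2p}(d)>n$. Let $q-1\le p-1$ be the largest $k$ with $\tau_{2k}\le n$. For $k\le q$, let $t_k$ be the first maximizer of $U$ on $[\tau_{2k-2},\min(\tau_{2k-1},n)]$. For $k<q$, let $m_k$ be the first minimizer on $[\tau_{2k-1},\tau_{2k}]$. Put $m_0=0$ and $m_q=n$. Then

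$$\text{all falls in }[m_{k-1},t_k]\text{ and all rises in }[t_k,m_k]\text{ are less than }d. \tag{a}$$

To check this for rises, note that between $t_k$ and $\tau_{2k-1}$ the path stays in $(U_{t_k}-d,U_{t_k}]$, except at $\tau_{2k-1}$, where it is lower. From that time on, no rise of size $d$ is completed before $\tau_{2k}$. Falls are treated in the same way.

For $k<q$, the definitions also show that $m_k$ minimizes $U$ on $[t_k,t_{k+1}]$ and that $U_{t_{k+1}}\ge U_{m_k}+d$. In particular $t_{k+1}-m_k\ge cd\ge\log^3n$. So Lemma 2.4 applies to $\Phi_k=\Phi(t_k,m_k,t_{k+1})$, $k<q$.

Let $\mathcal P$ be the orthogonal projection onto the orthogonal complement of these vectors. Its trace is at least 1, so $\mathcal P_{ll}\ge1/p$ for some $l$. Define the sets $E$ by fixing $d$, $q$, the times $t_k,m_k$, and such an index $l$. This gives (i) and the bound on the number of sets.

Keep these indices fixed and let $\omega$ vary over the open set where the $\Phi_k$ are linearly independent. Define a vector field $(\Delta,V_0,\ldots,V_n)$ as follows: $\Delta$ is the $l$th column of $\mathcal P$, and

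$$V_t=a_tV_{t-1}+g_t^{\mathrm T}\Delta,\qquad V_{t_1}=0. \tag{b}$$

The field is $C^1$. By (b), the derivative of each $H_\vartheta(\epsilon_t,\epsilon_{t-1})$ along it is zero, so its flow preserves the observations.

Since $\Phi_k^{\mathrm T}\Delta=0$, we have $V_{t_k}=0$ for every $k$, identically in $\omega$. Therefore

$$V_t=\sum_{r=t_k+1}^tg_r^{\mathrm T}\Delta\,\frac{\Pi_t}{\Pi_r}\quad(t_k\le t\le m_k),\qquad V_t=-\sum_{r=t+1}^{t_k}g_r^{\mathrm T}\Delta\,\frac{\Pi_t}{\Pi_r}\quad(m_{k-1}\le t\le t_k). \tag{c}$$

Consider the cube of half-width $e^{-h}$ about a point of $E$. Every first partial derivative of a ratio $\Pi_t/\Pi_r$ is at most $Cn$ times its modulus. Each ratio thus varies by a factor of at most 2 on the cube. By (a), the ratios in (c) are at most $2e^d$ there.

The $\Phi_k$ and their first derivatives are $O(n^2)$ on the cube, so the singular value bound of Lemma 2.4 persists up to a factor 2. It follows that the first derivatives of $\mathcal P$ are at most $\exp(C\log^3n)$, and hence that $\mathcal P_{ll}\ge1/(2p)$ on the cube. By (c), the field and its divergence are bounded there by $\exp(d+C\log^3n)$.

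For $s\le e^{-d-2h}$ the flow therefore stays in the cube, and it increases $\vartheta_l$ at speed at least $1/(2p)$. This proves (ii). By Liouville's formula its Jacobian is $1+o(1)$, and by (3.1) it multiplies $\prod f(\epsilon_t)$ by $1+o(1)$. This proves (iii). □
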